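\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfA}{{\boldsymbol A}}
\newcommand{\bfM}{{\boldsymbol M}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\etal}{\emph{et al.}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Asymptotic Tightness of the Generalized Sphere-Packing Bound for High-Energy Subblock-Constrained Codes with up to One Error per Subblock on Average}
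\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the generalized sphere-packing bound is asymptotically attained by subblock-constrained codes with few zeros per subblock, in a range where the distance is linear in the length.
We treat binary \emph{constant subblock-composition codes} (CSCCs) and \emph{subblock energy-constrained codes} (SECCs), whose $m$ subblocks of length $L$ each contain exactly $k$ zeros and at most $k$ zeros, respectively.
Suppose that $1\le k\le \log L/(5\log\log L)$ and that the code corrects $um$ arbitrarily placed errors, where $0<u\le1$.
For both classes, we prove that the optimal rate as $m\to\infty$ is $\log\binom Lk-u\log L+o(1)$ bits per subblock, where the last term vanishes as $L\to\infty$, and that the generalized sphere-packing bound has the same value.
The Gilbert--Varshamov bound for CSCCs is smaller by at least $u\log k+h(u)-o(1)$ bits.
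The construction reads the zeros of a subblock as the eigenpairs of a $k\times k$ matrix and protects these matrices with a code in the sum-rank metric.
For fixed $k$ and $u\le1$, it also attains the bound up to a factor $1+o(1)$ when $m$ is at most a small power of $L$.
For $k=2$, we obtain the optimal rate up to $o(1)$ bits per subblock at every distance.
For $k\ge3$ and $1<u<k-1$, a gap independent of $L$ remains.
\end{abstract}

\section{Introduction}

A receiver that harvests its power from an on-off signal needs a steady supply of ones.
Subblock constraints guarantee such a supply by controlling the weight of every block of $L$ symbols in a fixed partition of the codeword~\cite{TMV16}.
In a \emph{constant subblock-composition code} (CSCC) this weight equals $w$, and in a \emph{subblock energy-constrained code} (SECC) it is at least $w$.
Binary CSCCs also appear, under the name multiply constant-weight codes, in the design of physically unclonable functions~\cite{Chee14}.

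Tandon \etal~\cite{TKM18} gave Gilbert--Varshamov (GV) and sphere-packing bounds for both classes, and the GV bound for SECCs was evaluated further in~\cite{GK24}.
Kiah \etal~\cite{KTM19} then studied the \emph{generalized sphere-packing bound}~\cite{KK13,FVY15,CK16}.
They solved the underlying linear program in several cases with one or two errors, and they estimated it when the number of errors is proportional to the number $m$ of subblocks.
Their work leads to the question of whether any codes come close to this bound.

Existing answers mostly concern a bounded number of subblocks or errors.
Chee \etal~\cite{CKZZ} used Kahn's theorem on hypergraph matchings to show that a Johnson-type bound for CSCCs is asymptotically tight as $L\to\infty$, when $m$, the distance and the number of zeros per subblock are all fixed.
They also found optimal codes of distance four for every $m$, with two zeros per subblock and, for certain $L$, with three.
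These results do not determine the asymptotic rate, for which $m$ and the distance tend to infinity while $L$ stays fixed.
There the standard lower bounds are the GV bound and concatenation~\cite{Chee14} with algebraic geometry codes, in the manner of Ericson and Zinoviev~\cite{EZ87}.

In this paper, we consider the high-energy regime, where the number $k=L-w$ of zeros allowed in a subblock is at most $\log L/(5\log\log L)$.
For codes that correct at most $m$ errors in total, we determine the optimal rates of CSCCs and SECCs up to $o(1)$ bits per subblock as $L\to\infty$, and we show that they agree with the generalized sphere-packing bound.
For $k=1$ this is the familiar fact that algebraic geometry codes approach the Singleton bound over large alphabets.
For $k\ge2$ the zeros of a subblock form an \emph{unordered} set.
Concatenation has to confine each zero to its own part of the subblock, and this loses rate.

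We avoid the loss by mapping almost all sets of $k$ positions to $k\times k$ matrices, so that moving one zero changes the matrix by rank one (Sec.~\ref{sec:codes}).
The outer codes are then the linearized Reed--Solomon codes of Mart\'inez-Pe\~nas~\cite{MP18} and the linearized algebraic geometry codes of Berardini and Caruso~\cite{BC24} (see also~\cite{BBGM26}).
These outer codes are known. The new ingredient is the map that connects them to subblock constraints.

\section{Generalized Sphere-Packing Bound}\label{sec:gsp}

Let $\tau$ denote the Hamming distance.
For $\cS\subseteq\{0,1\}^n$, let $A(n,d;\cS)$ be the largest size of a subset of $\cS$ whose distinct words are at distance at least $d$.
Logarithms are to base two, and $h$ is the binary entropy function.

\begin{theorem}[Fazeli \etal~\cite{FVY15}, Cullina and Kiyavash~\cite{CK16}]\label{thm:gsp}
If $t=\floor{(d-1)/2}$, then $A(n,d;\cS)\le\Gamma(\cS,t)$, where
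\begin{equation}\label{eq:gsp}
\Gamma(\cS,t)\triangleq\min\Bigg\{\sum_{\bfy\in\{0,1\}^n}Y_\bfy:\ Y_\bfy\ge0\text{ for all }\bfy,\ \sum_{\bfy:\,\tau(\bfx,\bfy)\le t}Y_\bfy\ge1\text{ for all }\bfx\in\cS\Bigg\}.
\end{equation}
\end{theorem}

\subsection{Subblock-Constrained Codes}

Throughout, a word has $m$ subblocks of length $L$, and
\[k\triangleq L-w,\qquad 1\le k<L/2.\]
We identify a subblock with its \emph{zero set}, that is, the set of positions in $[L]=\{1,\ldots,L\}$ where it is zero.
The space $\cC(m,L,w)$ consists of the words whose zero sets all have size $k$, and $\cS(m,L,w)$ consists of those whose zero sets all have size at most $k$.
As in~\cite{KTM19}, we write $C(m,L,d,w)$ and $S(m,L,d,w)$ for the optimal code sizes in these spaces.
We write $\Gamma_\cC(m,L,d,w)$ and $\Gamma_\cS(m,L,d,w)$ for the corresponding values of \eqref{eq:gsp}, with $t=\floor{(d-1)/2}$.
A feasible point for the larger space is feasible for the smaller one. Omitting the arguments, we thus have
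\begin{equation}\label{eq:chain}
C\le S\le\Gamma_\cS\qquad\text{and}\qquad C\le\Gamma_\cC\le\Gamma_\cS.
\end{equation}

The asymptotic CSCC rate is
\[\gamma(L,\delta,w/L)\triangleq\limsup_{m\to\infty}\frac{\log C(m,L,\floor{mL\delta},w)}{mL}.\]
Replacing $C$ by $S$, $\Gamma_\cC$ and $\Gamma_\cS$ defines $\sigma$, $\gamma_{GSP}$ and $\sigma_{GSP}$, respectively.
Multiplying a rate by $L$ expresses it in bits per subblock.
We put $u\triangleq\delta L/2$.
For $d=\floor{mL\delta}$, the number $t=\floor{(d-1)/2}$ of correctable errors satisfies $t<um$ and $t/m\to u$.
Thus $u$ is the average number of errors per subblock. The errors may be distributed among the subblocks in any way.

We prove the following.
\begin{enumerate}[(A)]
\item \emph{Code sizes.}
Fix $k$ and let $L\to\infty$.
If $t\le m=o(L^{1/k})$ and $t=o(L^{0.475/k})$, then all four quantities in \eqref{eq:chain} equal $(1+o(1))\binom Lk^mL^{-t}$ (Theorem~\ref{thm:finite}).
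\item \emph{Asymptotic rates.}
\begin{itemize}
\item If $k\le\log L/(5\log\log L)$ and $0<u\le1$, then all four rates equal $\log\binom Lk-u\log L+o(1)$ bits per subblock as $L\to\infty$ (Theorem~\ref{thm:main}).
This is our main result. Its range of distances, $\delta\le2/L$, contains the one considered for SECCs in~\cite{KTM19}.
\item For fixed $k$ and $1<u\le k$, we determine the four rates up to $\log(\lceil u\rceil!)+o(1)$ bits per subblock, and up to $o(1)$ bits when $k=2$ (Theorem~\ref{thm:all} and Corollary~\ref{cor:two}).
\end{itemize}
\end{enumerate}

By \eqref{eq:chain}, it is enough to bound $\Gamma_\cS$ from above and $C$ from below.
We begin with the upper bound.
For CSCCs it is the Johnson-type bound of~\cite{Chee14}, written as a feasible point of \eqref{eq:gsp}.

\begin{proposition}\label{prop:upper}
Suppose that $t=\floor{(d-1)/2}=t_1+\cdots+t_m$ with integers $0\le t_i\le k$. Then
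\begin{align}
\Gamma_\cC(m,L,d,w)&\le\prod_{i=1}^m\frac{\binom Lk}{\binom{w+t_i}{t_i}},\label{eq:upperC}\\
\Gamma_\cS(m,L,d,w)&\le\prod_{i=1}^m\frac{\binom Lk}{\binom{w+t_i}{t_i}}\left(1+\binom k{t_i}\frac{k}{L-2k}\right).\label{eq:upperS}
\end{align}
In particular, if $t\le m$, then
\begin{equation}\label{eq:upper1}
\Gamma_\cS(m,L,d,w)\le\binom Lk^m(w+1)^{-t}\left(1+\frac{k^2}{L-2k}\right)^m.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Consider first one subblock and a radius $j$ with $0\le j\le k$.
Give weight $1/\binom kj$ to every zero set of size $k-j$, weight one to every smaller set, and weight zero to every larger set.
A set of size $k$ has $\binom kj$ subsets of size $k-j$, all at distance $j$ from it.
A set $X$ with $|X|<k$ has a subset of size $\max\{|X|-j,0\}$ within distance $j$, and this subset has weight one (also when $j=k$).
So the weights are feasible for $\cS(1,L,w)$.

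The sets of size $k-j$ have total weight $\binom L{k-j}/\binom kj=\binom Lk/\binom{w+j}j$.
Since $\binom L{r-1}/\binom Lr\le k/(L-k)$ for $1\le r\le k$, the number of smaller sets is at most $\binom L{k-j}k/(L-2k)$.
This gives \eqref{eq:upperS} for $m=1$.
For $\cC(1,L,w)$ the smaller sets are not needed, which gives \eqref{eq:upperC} for $m=1$.

In general, use radius $t_i$ in the $i$th subblock and multiply the weights.
The result is feasible, because a ball of radius $t$ contains the product of the balls of radii $t_1,\ldots,t_m$.
For \eqref{eq:upper1}, take all $t_i\in\{0,1\}$.
\end{IEEEproof}

\section{Subblock-Constrained Codes from the Sum-Rank Metric}\label{sec:codes}

\subsection{Subblocks as Sets of Eigenpairs}

Let $q$ be a prime power, and let $\langle\bfv\rangle$ denote the line spanned by a nonzero vector $\bfv$. Set
\[\Omega\triangleq\left\{(\lambda,\langle\bfv\rangle):\lambda\in\FF_q,\ \bfv\in\FF_q^k\setminus\{0\}\right\},\qquad|\Omega|=q+q^2+\cdots+q^k.\]
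We will label the positions of a subblock by distinct elements of $\Omega$.

\begin{definition}
A $k$-subset $X=\{(\lambda_1,\langle\bfv_1\rangle),\ldots,(\lambda_k,\langle\bfv_k\rangle)\}$ of $\Omega$ is \emph{admissible} if $\lambda_1,\ldots,\lambda_k$ are distinct and $\bfv_1,\ldots,\bfv_k$ are linearly independent.
In this case, $\bfA_X\in\FF_q^{k\times k}$ is the unique matrix with $\bfA_X\bfv_i=\lambda_i\bfv_i$ for all $i$.
\end{definition}

\begin{example}
Take $k=2$, $q=3$ and the labels $a=(0,\langle(1,0)^T\rangle)$, $b=(1,\langle(0,1)^T\rangle)$, $c=(2,\langle(1,1)^T\rangle)$. Then
\[
\bfA_{\{a,b\}}=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\bfA_{\{a,c\}}=\begin{pmatrix}0&2\\0&2\end{pmatrix},\qquad
\bfA_{\{b,c\}}=\begin{pmatrix}2&0\\1&1\end{pmatrix}.
\]
Any two of these zero sets share one position, and any two of the matrices differ by a matrix of rank one.
A scheme that places one zero in each of two fixed parts of the subblock cannot use all three sets.
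\end{example}

\begin{lemma}\label{lem:embed}\hfill
\begin{enumerate}[(i)]
\item The map $X\mapsto\bfA_X$ is injective on admissible sets.
\item If $X$ and $X'$ are admissible, then $\rank(\bfA_X-\bfA_{X'})\le k-|X\cap X'|$.
\item A uniformly random $k$-subset of $\Omega$ is admissible with probability at least $1-k^2/q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The matrix $\bfA_X$ has $k$ distinct eigenvalues, so its eigenspaces are lines.
Hence $X$ is the set of all pairs consisting of an eigenvalue of $\bfA_X$ and its eigenspace.

(ii) If $(\lambda,\langle\bfv\rangle)\in X\cap X'$, then $(\bfA_X-\bfA_{X'})\bfv=0$.
The $|X\cap X'|$ vectors obtained in this way are linearly independent, since $X$ is admissible.

(iii) For $k=1$ every set is admissible. For $k\ge2$, draw $k$ elements of $\Omega$ uniformly and independently.
Two of the $\lambda_i$ coincide with probability at most $\binom k2/q$.
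The vectors are dependent with probability at most
\[\sum_{i=1}^{k-1}\frac{q^i-1}{q^k-1}\le\sum_{i=1}^{k-1}q^{i-k}\le\frac2q.\]
As $\binom k2+2\le k^2$, neither event occurs with probability at least $1-k^2/q$.
In that case the $k$ elements are distinct, so conditioning on distinctness cannot lower this probability.
\end{IEEEproof}

\begin{remark}
Passing from a matrix $\bfA$ to the subspace $\{(\bfv,\bfA\bfv)\}$ is the lifting of Silva \etal~\cite{SKK08}, and Etzion and Vardy~\cite{EV14} obtained constant weight codes from incidence vectors of subspaces and their cosets.
Here we keep only the projective points $\langle(\bfv,\lambda\bfv)\rangle$ of the lifted subspace.
This reduces the weight to $k$ and the length to about $q^k$, and almost every $k$-subset then occurs when $q$ is much larger than $k^2$.
\end{remark}

\subsection{Bounds on Code Sizes}

The \emph{sum-rank weight} of $(\bfA_1,\ldots,\bfA_m)\in(\FF_q^{k\times k})^m$ is $\sum_i\rank\bfA_i$.
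Part (i) of the next proposition is due to Mart\'inez-Pe\~nas~\cite{MP18}, and part (ii) is an instance of the construction of Berardini and Caruso~\cite{BC24}.
Appendix~\ref{app:sumrank} gives a direct proof with the parameters that we need.

\begin{proposition}\label{prop:sumrank}
Let $0\le t<km$, and assume one of the following.
\begin{enumerate}[(i)]
\item We have $m\le q-1$ and $\Delta=0$.
\item There is a function field with full constant field $\FF_q$, genus $g\ge1$ and at least $m+2g+k$ rational places, and $\Delta=(2k-1)g+k^2$.
\end{enumerate}
Then $(\FF_q^{k\times k})^m$ has an $\FF_q$-subspace $\cD$ of codimension at most $k(t+\Delta)$ whose nonzero elements all have sum-rank weight at least $t+1$.
\end{proposition}

Each unit of sum-rank distance therefore costs a factor $q^k$, which is about $|\Omega|$.
When $L$ is close to $|\Omega|$, this matches the factor $w+1$ per error in \eqref{eq:upper1}.

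\begin{theorem}\label{thm:construction}
Let $q>k^2$ be a prime power with $L\le q+q^2+\cdots+q^k$, and let $m$, $t$ and $\Delta$ be as in Proposition~\ref{prop:sumrank}.
Then every $\cS\subseteq\cC(m,L,w)$ satisfies
\begin{equation}\label{eq:construction}
A(mL,2t+2;\cS)\ge|\cS|\left(1-\frac{k^2}q\right)^mq^{-k(t+\Delta)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Label the positions of each subblock by a uniformly random injection $[L]\to\Omega$, independently for the $m$ subblocks.
A word $\bfx\in\cS$ then becomes a tuple $(X_1,\ldots,X_m)$ of independent and uniformly random $k$-subsets of $\Omega$.
Let $\cS'$ be the set of words in $\cS$ for which all $X_i$ are admissible.
By Lemma~\ref{lem:embed}(iii), we may fix the labels so that $|\cS'|\ge|\cS|(1-k^2/q)^m$.

For $\bfx\in\cS'$, put $\Phi(\bfx)=(\bfA_{X_1},\ldots,\bfA_{X_m})$.
The subspace $\cD$ of Proposition~\ref{prop:sumrank} has at most $q^{k(t+\Delta)}$ cosets.
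Hence at least $|\cS'|q^{-k(t+\Delta)}$ words of $\cS'$ are mapped into a single coset, and we take these words as our code.
If $\bfx$ and $\bfx'$ are distinct codewords, then $\Phi(\bfx)-\Phi(\bfx')$ lies in $\cD$, and it is nonzero by Lemma~\ref{lem:embed}(i).
By Lemma~\ref{lem:embed}(ii),
\[\tau(\bfx,\bfx')=2\sum_{i=1}^m\big(k-|X_i\cap X'_i|\big)\ge2\sum_{i=1}^m\rank\big(\bfA_{X_i}-\bfA_{X'_i}\big)\ge2t+2,\]
as required.
\end{IEEEproof}

\begin{example}
Take $k=2$, $q=16$, $L=|\Omega|=272$, $m=15$ and $t=7$.
Exactly $\binom q2(q+1)q=32640$ of the $\binom{272}2=36856$ pairs are admissible.
The proof above, with this exact count, and \eqref{eq:upperC} give
\[2^{168.9}<\frac{32640^{15}}{256^7}\le C(15,272,16,270)\le\frac{36856^{15}}{271^7}<2^{171}.\]
Placing one zero in each half of a subblock yields at most $136^{23}<2^{163.1}$ codewords, by the Singleton bound.
The GV bound is at most $36856^{15}/\big(\binom{15}7540^7\big)<2^{151.4}$.
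\end{example}

To choose $q$ for a general $L$, we use the theorem of Baker, Harman and Pintz~\cite{BHP01} that $[x-x^{0.525},x]$ contains a prime for all large $x$.
It implies that for every large real $y$ there is a prime $p$ with
\begin{equation}\label{eq:prime}
y\le p\le y\left(1+2y^{-0.475}\right).
\end{equation}

\begin{theorem}\label{thm:finite}
Fix $k$ and let $L\to\infty$.
Suppose that $0\le t\le m$, that $m=o(L^{1/k})$ and that $t=o(L^{0.475/k})$.
Then for $d\in\{2t+1,2t+2\}$, each of $C(m,L,d,w)$, $S(m,L,d,w)$, $\Gamma_\cC(m,L,d,w)$ and $\Gamma_\cS(m,L,d,w)$ equals
\[(1+o(1))\binom Lk^mL^{-t}.\]
\end{theorem}

\begin{IEEEproof}
Since $t\le m=o(L)$ and $w+1=L-k+1$, the upper bound on $\Gamma_\cS$ follows from \eqref{eq:upper1}.
For the lower bound on $C$, let $q$ be the prime given by \eqref{eq:prime} for $y=L^{1/k}$.
For large $L$ we have $q>k^2$ and $m\le q-1$, so \eqref{eq:construction} holds with $\cS=\cC(m,L,w)$ and $\Delta=0$.
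Moreover, $(1-k^2/q)^m=1-o(1)$ and $q^{kt}\le L^t(1+2y^{-0.475})^{kt}=(1+o(1))L^t$.
Now apply \eqref{eq:chain}.
\end{IEEEproof}

\section{Tight Bounds on Asymptotic Rates}\label{sec:rates}

We now fix $L$ and let $m\to\infty$.
We use the following result of Ihara~\cite{Ihara81} and of Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{TVZ82} (see also~\cite[Ch.~7]{Sti09}).
If the prime power $q$ is a square, then there are function fields over $\FF_q$ with genus $g\to\infty$ whose numbers $N$ of rational places satisfy $N/g\to\sqrt q-1$.

\begin{proposition}\label{prop:tvz}
Let $q\ge16$ be a square prime power with $q>k^2$ and $L\le q+q^2+\cdots+q^k$.
For $0<u\le k$ and $\delta=2u/L$,
\begin{equation}\label{eq:tvz}
L\,\gamma(L,\delta,w/L)\ge\log\binom Lk+\log\left(1-\frac{k^2}q\right)-\left(u+\frac{2k-1}{\sqrt q-3}\right)k\log q.
\end{equation}
This remains true if $m$ is restricted to multiples of a fixed positive integer $\ell$ in the definition of $\gamma$.
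\end{proposition}

\begin{IEEEproof}
For each of the function fields above, let $m$ be the largest multiple of $\ell$ not exceeding $N-2g-k$.
Then $m\to\infty$ and $g/m\to1/(\sqrt q-3)$.
Put $d=\floor{2um}$ and $t=\floor{(d-1)/2}$, so that $d\le2t+2$ and, for large $m$, $0\le t<km$.
Apply Theorem~\ref{thm:construction} with $\cS=\cC(m,L,w)$ and $\Delta=(2k-1)g+k^2$.
Taking logarithms and dividing by $m$ gives \eqref{eq:tvz} in the limit.
\end{IEEEproof}

\subsection{Up to One Error per Subblock}

\begin{theorem}\label{thm:main}
Let $1\le k\le\log L/(5\log\log L)$, $w=L-k$, $0<u\le1$ and $\delta=2u/L$, and put $y=L^{1/(2k)}$.
Let $R$ be any of $\gamma$, $\sigma$, $\gamma_{GSP}$ and $\sigma_{GSP}$.
Then for all sufficiently large $L$,
\begin{equation}\label{eq:main}
L\,R(L,\delta,w/L)=\log\binom Lk-u\log L+O\left(\frac{uk}{y^{0.475}}+\frac{k\log L}y\right),
\end{equation}
with an absolute implied constant.
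The error term tends to zero as $L\to\infty$, uniformly in $k$ and $u$.
\end{theorem}

\begin{IEEEproof}
For large $L$, the hypothesis gives $k\le\log L$ and $y\ge(\log L)^{5/2}$.
Hence $ky^{-0.475}\le(\log L)^{-3/16}$ and $k\log L/y\le(\log L)^{-1/2}$, which proves the last assertion.

Since $t<um\le m$, inequality \eqref{eq:upper1} gives
\[L\,\sigma_{GSP}\le\log\binom Lk-u\log(L-k+1)+\log\left(1+\frac{k^2}{L-2k}\right)=\log\binom Lk-u\log L+O\left(\frac{k^2}L\right),\]
and $k^2/L\le k\log L/y$.

For the lower bound, take $p$ as in \eqref{eq:prime} and $q=p^2$.
Then $q^k\ge L$, and $q\ge\max\{16,2k^2\}$ for large $L$, so Proposition~\ref{prop:tvz} applies.
Its terms satisfy
\[k\log q=\log L+O\left(ky^{-0.475}\right),\qquad
\frac{2k-1}{p-3}\,k\log q=O\left(\frac{k\log L}y\right),\qquad
\log\left(1-\frac{k^2}q\right)=O\left(\frac{k^2}{y^2}\right).\]
As $k^2/y^2\le k\log L/y$, we obtain the lower bound in \eqref{eq:main} for $R=\gamma$.
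By \eqref{eq:chain}, all four rates lie between $\gamma$ and $\sigma_{GSP}$.
\end{IEEEproof}

We compare \eqref{eq:main} with the earlier bounds.
Let $\gamma_{GV}$ be the asymptotic rate of the GV bound for CSCCs, that is, of $\binom Lk^m$ divided by the size of a ball of radius $d-1$ in $\cC(m,L,w)$.
For $t\le m$, this ball contains the $\binom mt(kw)^t$ words obtained by moving one zero in each of $t$ subblocks.
Hence, for $0<u\le1$,
\begin{equation}\label{eq:gv}
L\,\gamma_{GV}\le\log\binom Lk-u\log(kw)-h(u).
\end{equation}

\begin{remark}\hfill
\begin{enumerate}[(i)]
\item Under the hypotheses of Theorem~\ref{thm:main}, inequality \eqref{eq:gv} shows that the GV bound misses the optimal rate by at least $u\log k+h(u)-o(1)$ bits per subblock.
\item Fix $k$. The concatenation in~\cite[Prop.~IV.5]{Chee14}, after complementing, places one zero in each of $k$ equal parts of a subblock.
By the Singleton bound it yields at most $(k-u)\log(L/k)$ bits per subblock, whichever outer code is used.
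For $u\le1$ it therefore misses the optimal rate by at least $\log(k^{k-u}/k!)-o(1)$ bits.
The constant is positive when $k\ge3$, and when $k=2$ and $u<1$.
\end{enumerate}
\end{remark}

When errors are rare, the GV bound overestimates even the leading term of the redundancy.

\begin{corollary}\label{cor:rare}
Fix $k$ and $0<c<1/(2k)$, and let $u=L^{-c}$. As $L\to\infty$,
\[\log\binom Lk-L\gamma=u\,(\log L+o(1)),\qquad\text{whereas}\qquad\log\binom Lk-L\gamma_{GV}\ge(1+c-o(1))\,u\log L.\]
\end{corollary}

\begin{IEEEproof}
The error term in \eqref{eq:main} is $o(u)$. For the second claim, use \eqref{eq:gv} and $h(u)\ge u\log(1/u)=cu\log L$.
\end{IEEEproof}

\subsection{Larger Distances}

Two words of $\cS(m,L,w)$ are at distance at most $2km$, so only $u\le k$ is of interest.
Let $\Lambda$ be the function with $\Lambda(j)=\log j!$ at the nonnegative integers that is linear between consecutive integers.

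\begin{theorem}\label{thm:all}
Fix $k$, a divisor $\ell$ of $k$, and $0<u\le k$.
Let $\delta=2u/L$, and let $R$ be any of $\gamma$, $\sigma$, $\gamma_{GSP}$ and $\sigma_{GSP}$.
As $L\to\infty$,
\begin{equation}\label{eq:all}
-(k-u)\log\ell-\ell\log\big((k/\ell)!\big)-o(1)\le L\,R(L,\delta,w/L)-(k-u)\log L\le\Lambda(u)-\log k!+o(1).
\end{equation}
For $\ell=1$ the two sides differ by $\Lambda(u)+o(1)$.
For $\ell=k$ and $k-1\le u\le k$ they differ by $o(1)$.
\end{theorem}

\begin{IEEEproof}
Apply \eqref{eq:upperS} with every $t_i$ equal to $\floor{t/m}$ or $\lceil t/m\rceil$.
Then $\sum_i\log t_i!=m\Lambda(t/m)$.
For fixed $k$ and $0\le j\le k$, we have
\[\log\binom Lk=k\log L-\log k!+O(1/L),\qquad\log\binom{w+j}j=j\log L-\log j!+O(1/L).\]
Letting $m\to\infty$ gives the upper bound for $\sigma_{GSP}$.

For the lower bound, put $L'=\floor{L/\ell}$, $k'=k/\ell$ and $u'=u/\ell$.
Apply Proposition~\ref{prop:tvz} to these parameters, with $q=p^2$ and $p$ given by \eqref{eq:prime} for $y=(L')^{1/(2k')}$.
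For infinitely many $m$, we obtain codes with $\ell m$ subblocks of length $L'$ and distance at least $\floor{2u'\ell m}=\floor{2um}$.
They carry at least $(k'-u')\log L'-\log k'!-o(1)$ bits per subblock.
Merge the subblocks in groups of $\ell$, and append $L-\ell L'$ ones to each group.
The resulting codes lie in $\cC(m,L,w)$ and have the same distance, which gives the lower bound for $\gamma$.
Now \eqref{eq:all} follows from \eqref{eq:chain}.
The last assertion holds because $\Lambda(u)=\log k!-(k-u)\log k$ on $[k-1,k]$.
\end{IEEEproof}

The case $\ell=k$ is ordinary concatenation with algebraic geometry codes~\cite{EZ87,Chee14}, so the lower bound used for $u\ge k-1$ is not new.
For $k=2$, that range and the range of Theorem~\ref{thm:main} together cover all distances.

\begin{corollary}\label{cor:two}
Let $w=L-2$, fix $0<u\le2$, and let $\delta=2u/L$.
As $L\to\infty$, each of $L\gamma$, $L\sigma$, $L\gamma_{GSP}$ and $L\sigma_{GSP}$ equals
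\[(2-u)\log L-\min\{1,2-u\}+o(1).\]
\end{corollary}

\begin{IEEEproof}
Use \eqref{eq:all} with $\ell=1$ for $u\le1$, and with $\ell=2$ for $u\ge1$.
\end{IEEEproof}

\section{Concluding Remarks}

Reading zero sets as eigenpairs turns codes in the sum-rank metric into subblock-constrained codes at a vanishing cost per subblock.
For $k\le\log L/(5\log\log L)$ and $\delta\le2/L$, the resulting codes meet the generalized sphere-packing bound up to $o(1)$ bits per subblock as $L\to\infty$.
No upper bound can therefore improve on it by more than this amount in that range.
It also follows that the advantage of SECCs over CSCCs, shown in~\cite{TKM18} to be positive for high weight and small distance, is $o(1)$ bits per subblock there.

Two cases are not settled.
For $k\ge3$ and $1<u<k-1$, we do not know whether the upper bound in \eqref{eq:all} is attained.
Also, our choice of $q$ is about $L^{1/k}$ and has to be large, so the tightness results do not extend to subblocks in which $k$ is proportional to $L$.

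\appendices

\section{Codes in the Sum-Rank Metric}\label{app:sumrank}

We prove Proposition~\ref{prop:sumrank}.
The argument follows the approach of~\cite{BC24}, with the reduced norm of a cyclic algebra written out as a determinant.
The facts on function fields that we use are in~\cite[Ch.~1 and Sec.~3.6]{Sti09}.

We first choose a function field $F/\FF_q$ of genus $g$, distinct rational places $P_\infty,P_1,\ldots,P_m$, and $x\in F$ with the following properties:
the only pole of $x$ is $P_\infty$, its order $e$ is coprime to $k$, and $x(P_i)\ne0$ for all $i$.
\begin{itemize}
\item In case (i), take $F=\FF_q(x)$, $g=0$ and $e=1$, and let the $P_i$ correspond to $m$ nonzero values of $x$.
\item In case (ii), fix a rational place $P_\infty$ and choose $e\equiv1\pmod k$ with $2g\le e\le2g+k-1$.
By the Riemann--Roch theorem, some $x$ has pole divisor $eP_\infty$.
It has at most $e$ zeros, so at least $(m+2g+k)-1-e\ge m$ rational places remain for the $P_i$.
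\end{itemize}
In both cases,
\begin{equation}\label{eq:Delta}
kg+\frac{(k-1)(e-1)}2\le\Delta.
\end{equation}

Let $E=\FF_{q^k}$, and let $F'=EF$ be the constant field extension.
Let $\varphi$ be the automorphism of $F'$ that fixes $F$ and raises the elements of $E$ to the $q$th power.
Each rational place of $F$ has a unique extension to $F'$, which we denote by the same symbol.
This extension is unramified and has residue field $E$.
For $f\in F'$, put $\deg f=-v_{P_\infty}(f)$, where $v_{P_\infty}$ is the valuation at $P_\infty$ and $\deg0=-\infty$.
Then $\deg\varphi(f)=\deg f$ and $\deg x=e$.

For an integer $a$, let $V_a\subseteq F'$ be the $E$-span of the Riemann--Roch space of $aP_\infty$ in $F$.
This space is stable under $\varphi$, and $\dim_EV_a\ge a+1-g$.
Every $f\in V_a$ has no pole outside $P_\infty$, and it satisfies $\deg f\le a$ and $\varphi(f)(P_i)=f(P_i)^q$.

\vspace{2mm}
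\noindent\emph{The code.}
Put $b=km-t-1$ and $a_j=\floor{(b-je)/k}$ for $0\le j<k$, and let $V=V_{a_0}\times\cdots\times V_{a_{k-1}}$.
Since $e$ is coprime to $k$, the integers $b-je$ run through all residues modulo $k$. Therefore
\[\sum_{j=0}^{k-1}(a_j+1)=b-\frac{e(k-1)}2-\frac{k-1}2+k=km-t-\frac{(k-1)(e-1)}2,\]
and \eqref{eq:Delta} gives
\begin{equation}\label{eq:dim}
\dim_{\FF_q}V\ge k(km-t-\Delta).
\end{equation}

The norm from $E$ to $\FF_q$ is surjective, so we may choose a nonzero $\beta_i\in E$ of norm $x(P_i)$.
Define the $\FF_q$-linear map $\theta_i:E\to E$ by $\theta_i(z)=\beta_iz^q$. Its iterates satisfy
\begin{equation}\label{eq:theta}
\theta_i^s(z)=\beta_i^{1+q+\cdots+q^{s-1}}z^{q^s},\qquad\theta_i^k(z)=x(P_i)z.
\end{equation}
For $f=(f_0,\ldots,f_{k-1})\in V$, define $c_i(f):E\to E$ by
\[c_i(f)(z)=\sum_{j=0}^{k-1}f_j(P_i)\,\theta_i^j(z).\]
After fixing a basis of $E$ over $\FF_q$, we regard $c_i(f)$ as an element of $\FF_q^{k\times k}$.
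Let $\cD$ be the image of the $\FF_q$-linear map $f\mapsto(c_1(f),\ldots,c_m(f))$.
We claim that
\begin{equation}\label{eq:claim}
\sum_{i=1}^m\dim_{\FF_q}\ker c_i(f)\le b\qquad\text{for every nonzero }f\in V.
\end{equation}
Given \eqref{eq:claim}, the image of a nonzero $f$ has sum-rank weight at least $km-b=t+1$.
In particular, the map is injective, and by \eqref{eq:dim} the codimension of $\cD$ is at most $k(t+\Delta)$.
So it remains to prove \eqref{eq:claim}.

Fix a nonzero $f\in V$. Define a matrix $\bfM$ over $F'$, with rows and columns indexed by $0,\ldots,k-1$, by
\[\bfM_{r,s}=\begin{cases}\varphi^r(f_{s-r}),&\text{if }s\ge r,\\ x\,\varphi^r(f_{s-r+k}),&\text{if }s<r.\end{cases}\]

\vspace{2mm}
\noindent\emph{The determinant is nonzero and has degree at most $b$.}
Put $D_j=\deg f_j+je/k$, so that $D_j\le b/k$.
The finite $D_j$ are distinct modulo one, so their maximum is attained at a unique index $j_0$.
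Both cases in the definition of $\bfM$ give
\[\deg\bfM_{r,s}=D_{(s-r)\bmod k}-\frac{(s-r)e}k.\]
For a permutation $\pi$ we have $\sum_r(\pi(r)-r)=0$.
Hence the term of $\det\bfM$ indexed by $\pi$ has degree $\sum_rD_{(\pi(r)-r)\bmod k}$.
This equals $kD_{j_0}$ for the permutation $\pi(r)=(r+j_0)\bmod k$, and it is smaller for every other permutation.
It follows that $\det\bfM\ne0$ and $\deg\det\bfM=kD_{j_0}\le b$.

\vspace{2mm}
\noindent\emph{Kernels give zeros of the determinant.}
Suppose that $c_i(f)(z)=0$. Applying $\theta_i^r$ gives
\[\sum_{j=0}^{k-1}f_j(P_i)^{q^r}\theta_i^{r+j}(z)=0\qquad\text{for }0\le r<k.\]
By the second identity in \eqref{eq:theta}, this says that $(z,\theta_i(z),\ldots,\theta_i^{k-1}(z))^T$ lies in the kernel of the matrix $\bfM(P_i)\in E^{k\times k}$.

Let $z_1,\ldots,z_\nu$ be an $\FF_q$-basis of $\ker c_i(f)$.
The Moore matrix $(z_a^{q^s})_{0\le s<k,\,1\le a\le\nu}$ has rank $\nu$ over $E$.
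By the first identity in \eqref{eq:theta}, the $\nu$ kernel vectors obtained from $z_1,\ldots,z_\nu$ are thus linearly independent over $E$.
Multiply $\bfM$ on the right by an invertible matrix over $E$ that has these vectors as its first $\nu$ columns.
All entries of the product are regular at $P_i$, and those in its first $\nu$ columns vanish at $P_i$.
Hence $\det\bfM$ has a zero of order at least $\nu=\dim_{\FF_q}\ker c_i(f)$ at $P_i$.

Finally, $\det\bfM$ is nonzero and has no pole outside $P_\infty$.
Since a principal divisor has degree zero, the orders of $\det\bfM$ at $P_1,\ldots,P_m$ sum to at most $\deg\det\bfM\le b$.
This proves \eqref{eq:claim}, and with it Proposition~\ref{prop:sumrank}.

\end{document}
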